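# The Cost of Canonical Frames in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment conditions of Gulrajani and Hashimoto identify a linear domain map by attaching a canonical frame to each domain. We determine the worst-case cost of this strategy up to logarithmic factors. Consider whitened distributions on $\mathbb R^d$ whose third moment is well conditioned against every orthogonal map and has noise-to-signal ratio at most $\nu$. Matching the two third moments recovers the map to constant relative error from $O(\nu)$ samples. For $\nu\ge Cd$, we construct Gaussian mixtures in this class on which every method that chooses an orthonormal frame for each domain separately needs $\Omega(\nu d)$ samples, even with shared randomness and unlimited computation. With fewer samples, the transferred classifier is near chance. If the domains may exchange $B\le cd$ bits, the bound becomes $\Omega(\nu d/(B+1))$. We match this tradeoff on the whole class within a factor $O(\log^4 d)$, using a randomized algorithm that is not computationally efficient.

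## 1. Introduction

If the map between two domains is identifiable, can we find it by putting each domain into a standard position on its own? For means and covariances we can, by centering and whitening, and widely used adaptation methods rest on this fact (Sun et al., 2016; Li et al., 2018). Whitening leaves an unknown orthogonal map, and it is natural to hope that higher moments remove it in the same way.

The theory of Gulrajani & Hashimoto (2022) encourages this hope. They show that a linear domain map is unique when the source has no linear symmetry, and they give two moment conditions that exclude symmetries. The first sorts the eigenvectors of the second moment and orients them by the asymmetry of the marginals. The second, which survives whitening, sorts the CP factors of the third moment by weight. Both arguments produce a *canonical frame*: an ordered basis that is computed from one domain and rotates with it. The domain map is then the map between the two frames.

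These conditions need distinct eigenvalues or a unique decomposition. One might expect a better construction to give a reliable frame whenever the third moment is far from having a symmetry. We show that every such construction loses a factor of order $d$ in sample size compared with matching the domains directly. The loss occurs on exactly realizable problems with bounded condition number, and it does not depend on which statistics the construction uses. In our examples, comparing two domains is a local task, while orienting a single direction in one domain requires combining $\Omega(d)$ noisy parameters.

We then show that $d$ is the right factor, up to logarithms. A net of the orthogonal group has $e^{\Theta(d^2)}$ points, which suggests a loss of $d^2$. We avoid this by proving that a well-conditioned third moment expands a polylogarithmic number of random vectors into a stable, nearly tight frame.

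Finally, both bounds extend to domains that exchange a limited number of bits. Table 1 summarizes the results.

*Table 1.* Worst-case samples per domain for small constant error. The domains are whitened, the condition number is at most a large constant, $\nu\ge Cd$, and $B+1\le cd$. The lower bounds are proved for large $d$ divisible by 12.

| Method | Necessary | Sufficient |
|---|---|---|
| Joint matching | | $O(\nu)$ |
| Separate frames | $\Omega(\nu d)$ | $O(\nu d\log^4d)$ |
| Frames after $B$ bits | $\Omega(\nu d/(B+1))$ | $O(\nu d\log^4d/(B+1))$ |

## 2. Problem Setup

We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the length of a vector. For a matrix $A$ and a symmetric 3-tensor $M$, let $A\cdot M=(A\otimes A\otimes A)M$ and $\|M\|_\flat=\sup_{|v|=1}\|M(v,\cdot,\cdot)\|$. Then $\|(A\otimes I\otimes I)M\|\le\|A\|\|M\|_\flat$. Changing one mode at a time gives, for contractions $A$ and $A'$,

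$$\|A\cdot M-A'\cdot M\|\le3\|M\|_\flat\|A-A'\|.\tag{1}$$

We call a tensor well conditioned when (1) can be reversed on the orthogonal group.

**Definition 2.1.** Let $\mathcal M_\kappa$ be the set of symmetric tensors with $\|M\|^2=d$, $\|M\|_\flat\le\kappa$, and

$$\|S\cdot M-M\|\ge\|S-I\|/\kappa\quad\text{for all }S\in O(d).$$

Let $\mathcal P(\kappa,\nu)$ be the set of distributions with mean zero and identity covariance whose third moment $M=\mathbb EX^{\otimes3}$ is a positive multiple of an element of $\mathcal M_\kappa$ and satisfies $\mathbb E|X|^6\le\nu\|M\|^2$.

These distributions have no nontrivial linear symmetry. The class is empty unless $\nu\ge d/\kappa^2$ (Appendix A.6).

An *instance* consists of a source law $X^s\sim P\in\mathcal P(\kappa,\nu)$ and a map $T^*\in O(d)$, with $T^*X^t\overset d=X^s$. We observe $n$ independent samples from each domain. If the source labels are $h(x)$, the target labels are $h(T^*x)$. We measure an estimate by

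$$\operatorname{err}(T)=\frac{\mathbb E|TX^t-T^*X^t|^2}{\mathbb E|X^t|^2}=\frac{\|T-T^*\|^2}{d}.$$

Sending every point to the origin has error 1.

**Definition 2.2.** A *$B$-bit normalizer* is a protocol between two parties, one holding each sample. They share unlimited random bits, exchange at most $B$ bits in any number of rounds, and output frames $F^s,F^t\in O(d)$ respectively. The induced map is $\hat T=F^s(F^t)^\top$.

Equivalently, each party outputs an encoder $x\mapsto F^\top x$ into a common latent space. Any canonical frame construction, applied to samples and orthonormalized, is a 0-bit normalizer. Our benchmark instead uses both empirical third moments at once.

**Proposition 2.3.** *Joint matching, $\hat T\in\arg\min_{T\in O(d)}\|\hat M^s-T\cdot\hat M^t\|$, satisfies $\mathbb E\operatorname{err}(\hat T)\le16\kappa^2\nu/n$ on every instance.*

*Proof.* Rescale all tensors by a common factor so that $\|M\|^2=d$. The errors $\delta_s=\|\hat M^s-M\|$ and $\delta_t=\|T^*\cdot\hat M^t-M\|$ satisfy

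$$\mathbb E\delta_s^2,\ \mathbb E\delta_t^2\le d\nu/n.\tag{2}$$

For $S=\hat T(T^*)^\top$, optimality gives $\|S\cdot M-M\|\le2(\delta_s+\delta_t)$. Hence $\|\hat T-T^*\|^2\le8\kappa^2(\delta_s^2+\delta_t^2)$. □

## 3. A Lower Bound for Canonical Frames

Our first main result is that no normalizer with little communication comes close to this benchmark.

**Proposition 3.1.** *There is an absolute constant $\kappa_0$ such that for each $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge C$ be a multiple of 12 and let $\nu\ge Cd$. There exist a random instance, whose source is always a mixture of $O(d)$ Gaussians in $\mathcal P(\kappa_0,\nu)$, and fixed halfspace labelings $h_1,\dots,h_{d/4}$, such that whenever*

$$B+1\le cd\quad\text{and}\quad n\le\frac{c\,\nu d}{B+1},$$

*every $B$-bit normalizer satisfies:*

1. *$\mathbb E\operatorname{err}(\hat T)\ge1-\epsilon$.*
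2. *For each $i$, the expected target accuracy of $h_i\circ\hat T$ is at most $\frac12+\epsilon$, even if both parties know $h_i$.*

*On the same instances, joint matching with $n\ge C\nu$ has expected target accuracy at least $1-\epsilon$, averaged over $i$.*

*Proof.* Given in Appendix A.3. □

We build the tensors first and then realize them as moments.

### 3.1. Asymmetric tensors with hidden signs

Let $k=d/4$. We use two sparse structures on $[k]$.

The first is a graph $\mathcal G$. Goldreich & Wigderson (2022) prove that there is $\gamma>0$ such that, for all large $k$, some graph on $[k]$ with degree bounded by an absolute constant has the following property: for every permutation $\mu$, the symmetric difference between the edge set and its image under $\mu$ has size at least $\gamma\,|\{i:\mu(i)\ne i\}|$.

The second is a set $\mathcal H$ of $m=\Theta(k)$ triples, with each point in $O(1)$ triples, such that:

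* **(H1)** Every $U\subseteq[k]$ meets at least $|U|$ triples in an odd number of points.
* **(H2)** Every $A\subseteq\mathcal H$ with exactly one point of odd degree has $|A|\ge\alpha k$, where $\alpha>0$ is absolute.

Appendix A.1 shows that $\mathcal H$ exists.

Index the coordinates of $\mathbb R^d$ by $[k]\times\{-2,-1,1,2\}$, giving $k$ blocks of size four. Define a weighted adjacency matrix $\Gamma$ as follows. Each block carries the path $(i,-2),(i,-1),(i,1),(i,2)$ with edge weights 2. Blocks adjacent in $\mathcal G$ are joined completely with weight 1.

For $j\in\{1,2\}$ let $u_{i,j}=e_{i,j}-e_{i,-j}$. For $f\in\mathcal H$, let $U_{f,j}$ be the sum of $u_{i_1,j}\otimes u_{i_2,j}\otimes u_{i_3,j}$ over the six orderings of $f$. Write $c_1=\cos$ and $c_2=\sin$. Given angles $\varphi\in(\mathbb R/2\pi\mathbb Z)^{\mathcal H}$, set

$$D=\sum_ae_a^{\otimes3},\qquad K^\Gamma=\sum_{a<a'}\Gamma_{aa'}\big((e_a+e_{a'})^{\otimes3}-e_a^{\otimes3}-e_{a'}^{\otimes3}\big),$$

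$$K_\varphi=K^\Gamma+\sum_{f,j}c_j(\varphi_f)U_{f,j},\qquad M_\varphi=D+\beta K_\varphi.$$

The term $D$ forces an approximate symmetry to be nearly a permutation. The term $K^\Gamma$ forces this permutation to do little more than reverse paths. The triples detect the reversals.

**Proposition 3.2.** *There are absolute constants $\beta>0$ and $\kappa_0$ such that $\sqrt d\,M_\varphi/\|M_\varphi\|\in\mathcal M_{\kappa_0}$ for every $\varphi$.*

*Proof.* Given in Appendix A.1. □

For $b\in\{\pm1\}^k$, let $\Pi_b$ reverse the paths with $b_i=-1$, so that $\Pi_bu_{i,j}=b_iu_{i,j}$. Then $\Pi_b\cdot M_\varphi=M_{\varphi^b}$, where $\varphi^b$ adds $\pi$ to $\varphi_f$ exactly when $\prod_{i\in f}b_i=-1$.

### 3.2. From tensors to domains

Write $D+\beta K^\Gamma=\sum_{l=1}^Nw_l^{\otimes3}$, using $(\beta\Gamma_{aa'})^{1/3}(e_a+e_{a'})$ for each edge and $(1-\beta\sum_{a'}\Gamma_{aa'})^{1/3}e_a$ for each coordinate. Here $N=\Theta(d)$, and each $\Pi_b$ permutes the list. Fix $p\in(0,\frac12]$ and draw $Y$ in one of two equally likely ways.

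* *Background.* Choose $l$ uniformly. Let $\xi=2$ with probability $\frac13$ and $\xi=-1$ otherwise. Put $Y=(pN/(4m\beta))^{1/3}\xi w_l$.
* *Triple.* Choose $f$ and $j$ uniformly. Draw $\sigma\in\{\pm1\}^f$ with probability $\frac18(1+p\,c_j(\varphi_f)\prod_i\sigma_i)$. Put $Y=\sum_{i\in f}\sigma_iu_{i,j}$.

The signs $\sigma_i$ are unbiased and pairwise independent, and $\mathbb E\xi=0$, $\mathbb E\xi^3=2$. Therefore

$$\mathbb EY=0,\qquad\mathbb EY^{\otimes3}=\frac p{4m\beta}M_\varphi,$$

and the covariance $\Lambda$ of $Y$ does not depend on $\varphi$. Each outcome is bounded, uses at most six coordinates and has probability $O(1/d)$. Each coordinate is used by $O(1)$ outcomes, so $\|\Lambda\|_{op}=O(1/d)$.

For a small constant $\tau>0$, let $P_\varphi$ be the law of

$$X=\sqrt{\tau d}\,Y+Z,\qquad Z\sim\mathcal N(0,I-\tau d\Lambda)\text{ independent of }Y.$$

It is whitened, $\mathbb E|X|^6=O(d^3)$, and its third moment is a multiple of $M_\varphi$ with squared norm $\Omega(\tau^3p^2d^2)$. Thus, for an absolute constant $C_1$,

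$$P_\varphi\in\mathcal P\big(\kappa_0,\ C_1d/(\tau^3p^2)\big).\tag{3}$$

The random instance draws $\varphi$ and $b$ independently and uniformly. Its source is $P_\varphi$ and its map is $T^*=\Pi_b$, so its target is $P_{\varphi^b}$. The labelings are $h_i(x)=\operatorname{sign}\langle u_{i,1},x\rangle$.

By (H2), the only Fourier components that respond to exactly the sign $b_i$ involve at least $\alpha k$ angles. Sampling noise attenuates such a component once for each angle.

**Proposition 3.3.** *Let $\mathbf X^s,\mathbf X^t$ be samples of size $n$ from the random instance, and let $q=\alpha k$. For every $i$ and all square-integrable functions $g,g'$ into a separable Hilbert space,*

$$\big|\mathbb E\,b_i\langle g(\mathbf X^s),g'(\mathbf X^t)\rangle\big|\le\rho_n\|g\|_{L^2}\|g'\|_{L^2},\qquad\rho_n=\exp\Big(-\frac{q^2}{q+np^2}\Big).$$

*Proof.* Given in Appendix A.2. □

*Remark 3.4.* Nonlinear features do not restore a constant margin for a linear head. Suppose that after $B$ bits the source outputs a Hilbert space vector $w$ and the target outputs a feature map $\psi$, with $|w|\le1$ and $|\psi(x)|\le1$. Under the conditions of Proposition 3.1, a fresh target point satisfies $|\mathbb E\,h_i(T^*X^t)\langle w,\psi(X^t)\rangle|\le\epsilon$. This is also proved in Appendix A.3.

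## 4. A Nearly Optimal Normalizer

Our hard instances hide only $d/4$ signs, whereas a general orthogonal map has $\Theta(d^2)$ parameters. We now show that the additional parameters cost at most logarithmic factors.

### 4.1. Frames from a few random vectors

Let $M\in\mathcal M_\kappa$ have slices $M_a=M(e_a,\cdot,\cdot)$, and let $\Sigma=\sum_aM_a^2$, so that $v^\top\Sigma v=\|M(v,\cdot,\cdot)\|^2$. For a reflection $S=I-2vv^\top$ we have $2/\kappa\le\|S\cdot M-M\|\le6\|M(v,\cdot,\cdot)\|$. Hence

$$(9\kappa^2)^{-1}I\preceq\Sigma\preceq\kappa^2I.\tag{4}$$

Put $W(x)=\Sigma^{-1/2}M(x,\cdot,\cdot)$. Fix $\eta\in(0,1)$, let $L\ge2$ be the least integer with $L^L\ge d$, and let $r=\lceil18\kappa^4L/\eta\rceil$. From $rL$ independent standard Gaussian vectors $g=(g_{l,j})$, form the $d\times r^L$ matrix $V(M,g)$ with columns

$$r^{-L/2}\,W(g_{L,j_L})\cdots W(g_{2,j_2})\,g_{1,j_1},\qquad j_1,\dots,j_L\in[r].$$

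In this section and its proofs, $C$ depends only on $\kappa$, and $C_\eta$ depends only on $\kappa$ and $\eta$.

**Proposition 4.1.** *For $M,M'\in\mathcal M_\kappa$ and $V=V(M,g)$:*

1. *$V(R\cdot M,Rg)=RV$ for every $R\in O(d)$.*
2. *$\mathbb E\|VV^\top-I\|^2\le3\eta d$.*
3. *$\mathbb E\|V-V(M',g)\|^2\le CL^2\|M-M'\|^2$.*
4. *There is a finite set $\mathcal Q(M)$ of matrices with orthonormal rows such that $\mathbb E\operatorname{dist}(V,\mathcal Q(M))^2\le C\eta d$ and $\log|\mathcal Q(M)|\le H$, where $H:=C_\eta dL^2\log L$.*

*Proof.* Given in Appendix A.4. □

### 4.2. Agreeing on a frame

We now have a random overcomplete frame whose law rotates with the domain and whose description length is nearly linear in $d$. The parties must still choose corresponding draws of it. They do so by agreeing on a noisy picture of the tensor *as seen in that frame*. The law of this picture is unchanged when a domain is rotated. Since there are few candidate frames, the picture can be very noisy and still determine the frame approximately. The same noise hides the discrepancy between the two tensors.

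Let $\bar V$ be $V$ with its singular values clipped at 1, and let $\Phi(M,g)=\bar V(M,g)^\top\cdot M$. Let $\mu_M$ be the law of $\Phi(M,g)+\varsigma G$, where $G$ has independent standard Gaussian entries and $\varsigma=\eta\sqrt{d/H}$.

> **Algorithm 1** AGREE
>
> **Inputs:** the source holds $M\in\mathcal M_\kappa$ and the target holds $M'\in\mathcal M_\kappa$.
>
> 1. Run $B$-bit correlated sampling (Lemma A.2) on $\mu_M$ and $\mu_{M'}$. The source obtains $Z$ and the target obtains $Z'$.
> 2. The source chooses $Q\in\mathcal Q(M)$ minimizing $\|Z-Q^\top\cdot M\|$. The target chooses $Q'$ from $M'$ and $Z'$ in the same way.
> 3. Draw a shared $r^L\times d$ matrix $\Omega$ with independent $\mathcal N(0,1/d)$ entries.
>
> **Return** the orthogonal polar factors $F$ of $Q\Omega$ and $F'$ of $Q'\Omega$.

**Proposition 4.2.** *For every $\kappa$ and $\epsilon>0$ there are $\eta,c>0$ such that, for all sufficiently large $d$ and all $0\le B\le d$, the following holds. If $M,M'\in\mathcal M_\kappa$ and $R\in O(d)$ satisfy*

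$$\|M-R\cdot M'\|\le c\sqrt{B+1}/\log^2d,$$

*then AGREE has $\mathbb E\|F(F')^\top-R\|^2\le\epsilon d$.*

*Proof.* Given in Appendix A.5. □

Applying AGREE to estimated moments gives our second main result.

**Proposition 4.3.** *For every $\kappa$ and $\epsilon>0$ there is $C'$ such that, for $d\ge C'$ and $0\le B\le d$, a one-way $B$-bit normalizer has $\mathbb E\operatorname{err}(\hat T)\le\epsilon$ on every instance with source in $\mathcal P(\kappa,\nu)$, provided*

$$n\ge\frac{C'\nu d\log^4d}{B+1}.$$

*Proof.* Given in Appendix A.6, along with the next two remarks. □

*Remark 4.4.* For $\kappa\ge\kappa_0$, $\epsilon\le\frac14$, and $d,B$ as in Proposition 3.1, no protocol can raise the tolerance in Proposition 4.2 beyond $O(\sqrt{B+1})$. Since $\|M\|=\sqrt d$, the best canonical frames tolerate a *relative* moment mismatch of order $d^{-1/2}$, up to a factor $\log^2d$. Joint matching tolerates a constant one.

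*Remark 4.5.* For $B=0$, the domains need not be whitened in advance. Suppose they are $AX$ and $A'X$, with $X\sim P\in\mathcal P(\kappa,\nu)$ and $A,A'$ invertible. Let each party whiten with its own empirical second moment and then choose a frame as above. With $O(\nu d\log^4d)$ samples, with probability at least $1-\epsilon$, the two encodings of a fresh $X$ have mean squared distance at most $\epsilon d$.

## 5. Related Work

**Identifiability of Domain Maps** The closest work is Gulrajani & Hashimoto (2022), whose second moment condition formalizes an observation of Richardson & Weiss (2021). Our lower bound limits extensions of their frame arguments. It does not restrict their CERTIFY procedure, whose mapping algorithm sees both datasets. Syrota et al. (2026) characterize identifiable isometric alignment by the absence of symmetries and prove consistency without a rate. Xu & Kanan (2026) study approximate symmetries in experimental design. Bhattacharjee et al. (2026) use a separation constant similar to $1/\kappa$ for pose estimation from moments in three dimensions. Chizewer et al. (2026) study orthogonal isomorphism of random tensors, whereas our upper bound covers every well-conditioned tensor.

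**Canonicalization** Dym et al. (2024) prove that continuous canonicalization is impossible for several actions on point clouds, and they recover continuity with weighted frames. Sverdlov et al. (2026) relate discontinuity to generalization. Our obstruction is quantitative, allows randomization and communication, and holds on inputs uniformly far from symmetry. We know of no earlier matching bounds on the sample cost of choosing frames separately.

**Rigid Structures** The path reversal gadget adapts the constructions of Cai et al. (1992) and Gurevich & Shelah (1996). The latter give rigid structures that cannot be ordered in bounded-variable logic. Expansion of random parity constraints is standard (Schoenebeck, 2008), and O'Donnell et al. (2014) combine it with robust asymmetry. Our Fourier argument follows the treatment of quotients of the cube by codes in Khot & Naor (2006). The steps specific to our setting are conditioning against the full orthogonal group and the passage to sampling noise.

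**Agreement and Sketching** Agreement from correlated inputs is studied by Bogdanov & Mossel (2011) and Guruswami & Radhakrishnan (2016). Lemma A.2 is a version of known sampling protocols (Braverman & Rao, 2011; Li & Anantharam, 2021). Fixing a few vectors and propagating them through a tensor resembles individualization in isomorphism testing (Li & Qiao, 2017). The matrix $V$ is a Kronecker sketch, related to those of Ahle et al. (2020).

## 6. Conclusions

We asked whether an identifiable map can be found by standardizing each domain on its own. For well-conditioned third moments it can, at a worst-case cost of roughly $d$ times the $O(\nu)$ samples that suffice for joint matching. Exchanging $B\le cd$ bits divides this cost by $B+1$.

A factor $\log^4d$ remains between our bounds. Neither AGREE nor joint matching is shown to run in polynomial time. We also do not claim that our hard tensors have unique CP decompositions, so frames may be cheaper on that subclass.

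## References

Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

Bhattacharjee, S., Campbell, D., and Shome, R. Correspondence-free camera pose estimation by matching moments. arXiv:2611.20797, 2026.

Bogdanov, A. and Mossel, E. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

Braverman, M. and Rao, A. Information equals amortized communication. *FOCS*, 2011.

Cai, J., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Chizewer, J., Everett, S., Mithal, D., and Qiao, Y. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.

Dym, N., Lawrence, H., and Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

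Goldreich, O. and Wigderson, A. Robustly self-ordered graphs: constructions and applications to property testing. *TheoretiCS*, 2022.

Gulrajani, I. and Hashimoto, T. Identifiability conditions for domain adaptation. *ICML*, 2022.

Gurevich, Y. and Shelah, S. On finite rigid structures. *J. Symbolic Logic*, 1996.

Guruswami, V. and Radhakrishnan, J. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Annalen*, 2006.

Li, C. T. and Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

Li, Y. and Qiao, Y. Linear algebraic analogues of the graph isomorphism problem and the Erdős–Rényi model. *FOCS*, 2017.

Li, Y., Wang, N., Shi, J., Hou, X., and Liu, J. Adaptive batch normalization for practical domain adaptation. *Pattern Recognition*, 2018.

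O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

Richardson, E. and Weiss, Y. The surprising effectiveness of linear unsupervised image-to-image translation. *ICPR*, 2021.

Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

Sun, B., Feng, J., and Saenko, K. Return of frustratingly easy domain adaptation. *AAAI*, 2016.

Sverdlov, Y., Friedman, B., Hordan, S., and Dym, N. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

Syrota, S., Lopez I Serrano, A., Franck, J., and Hauberg, S. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

Xu, J. and Kanan, C. More data cannot break a symmetry: identifiability by design. arXiv:2608.27651, 2026.

## A. Proofs

### A.1. Proof of Proposition 3.2

Constants in this subsection are absolute.

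**Lemma A.1.** *The triple system $\mathcal H$ exists for all large $k$ divisible by 3.*

*Proof.* Take $\Delta=3000$ independent random orderings of $[k]$ and cut each into consecutive triples. A triple is repeated with probability $O(1/k)$.

For (H1), fix $U$ of size $u\ge1$ and let $z=\lceil u/10\rceil$. In each partition expose $z$ triples, each time choosing an unexposed point of $U$ and revealing its partners. Fewer than $0.3u$ points are exposed before any step, so this is possible. Suppose $N'\ge0.7k-1$ other points remain, $w$ of them in $U$. The new triple meets $U$ evenly with probability

$$\frac{2w(N'-w)}{N'(N'-1)}\le x:=\min\{2/3,\ 3u/k\}.$$

The binary entropy of $0.1$ is below $0.33$ nats, and $x^{0.85}\le e^{-0.34}$. So the probability that fewer than $\Delta z/10$ exposed triples are odd is at most

$$e^{0.33\Delta z}x^{0.9\Delta z}\le x^{0.05\Delta z}\le x^{15u}.$$

There are at most $(ek/u)^u\le(3e/x)^u\le x^{-7u}$ sets of size $u$. Thus (H1) fails with probability at most $\sum_{u\ge1}(2/3)^{8u}<0.05$.

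For (H2), a set of $a$ triples with exactly one odd point has $a\ge3$ and covers at most $(3a+1)/2\le5a/3$ points. With $v=\lfloor5a/3\rfloor$, such a set exists with probability at most

$$\binom{\Delta k/3}a\binom kv(v/k)^{3a}\le\big(C(a/k)^{1/3}\big)^a.$$

For small $\alpha$, the sum over $3\le a\le\alpha k$ is at most $1/4$. □

Write $K=K_\varphi$ and $M=M_\varphi$. The entries of $K$ are bounded and each coordinate occurs in $O(1)$ nonzero entries. Hence $\|K\|_\flat,\|\Gamma\|_{op}\le C$. By (1), the function $\operatorname{def}(S)=\|S\cdot K-K\|$ is $C$-Lipschitz on $O(d)$.

*Step 1: every permutation matrix satisfies $\|\Pi-I\|\le C\operatorname{def}(\Pi)$.* We have $K_{aa'a'}=\Gamma_{aa'}$. The tensors $U_{f,j}$ have disjoint supports, consisting of entries with three distinct indices.

Call a block intact if $\Pi$ sends its three path edges to edges of weight 2. An intact block is mapped isomorphically onto a block. Every other block contributes at least 1 to $\operatorname{def}(\Pi)^2$. Send those blocks isomorphically onto the unused blocks instead. This gives $\Pi_1$ with $\|\Pi-\Pi_1\|\le C\operatorname{def}(\Pi)$.

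Now $\Pi_1$ permutes the blocks. By the property of $\mathcal G$, it moves at most $\operatorname{def}(\Pi_1)^2/\gamma$ of them. Replacing it by the identity on these blocks gives some $\Pi_b$ with $\|\Pi_1-\Pi_b\|\le C\operatorname{def}(\Pi_1)$.

Each triple with an odd number of reversed blocks contributes at least $\cos^2\varphi_f+\sin^2\varphi_f=1$ to $\operatorname{def}(\Pi_b)^2$. So (H1) gives $\|\Pi_b-I\|\le C\operatorname{def}(\Pi_b)$. The Lipschitz bound combines the three estimates.

*Step 2: for each $S\in O(d)$, some permutation satisfies $\|S-\Pi\|^2\le8\|S\cdot D-D\|^2$.* Let $x_a$ be the larger of 0 and the largest entry in column $a$ of $S$. Then

$$\|S\cdot D-D\|^2=2d-2\sum_{a',a}S_{a'a}^3\ge2\sum_a(1-x_a).$$

Entries exceeding $3/4$ lie in distinct rows and columns, so their positions extend to a permutation $\Pi$. If $x_a>3/4$, then $|Se_a-\Pi e_a|^2=2(1-x_a)$. Otherwise $|Se_a-\Pi e_a|^2\le4\le16(1-x_a)$.

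*Step 3: the cross term is quadratic in $\zeta=\|S-\Pi\|$.* Let $A=S\Pi^\top-I$. Then $S\cdot D=(I+A)\cdot D$, $\|A\|=\zeta$ and $A+A^\top=-A^\top A$. Expand $\langle(I+A)\cdot D,K\rangle$. The constant term is $\langle D,K\rangle=0$. Each linear term is $\langle A,\Gamma\rangle=-\frac12\langle A^\top A,\Gamma\rangle$, because $\Gamma$ is symmetric. Each remaining term has the form

$$\langle(A\otimes I\otimes A')D,\ (I\otimes A^\top\otimes I)K\rangle,\qquad A'\in\{I,A\},$$

and has absolute value at most $2\zeta^2\|K\|_\flat$. Thus $|\langle S\cdot D,K\rangle|\le C\zeta^2$, and the same holds for $S^\top$. For small $\beta$,

$$\begin{aligned}\|S\cdot M-M\|^2&=\|S\cdot D-D\|^2+\beta^2\operatorname{def}(S)^2-2\beta\langle S\cdot D+S^\top\cdot D,K\rangle\\&\ge\zeta^2/16+\beta^2\operatorname{def}(S)^2.\end{aligned}$$

By Step 1,

$$\|S-I\|\le\zeta+C\operatorname{def}(\Pi)\le C(\zeta+\operatorname{def}(S))\le C\|S\cdot M-M\|.$$

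Since $d\le\|M\|^2\le Cd$ and $\|M\|_\flat\le C$, the proposition follows. □

### A.2. Proof of Proposition 3.3

Let $\bar g(\varphi)$ and $\bar g'(\varphi)$ be the means of $g$ and $g'$ under $P_\varphi^{\otimes n}$. The quantity to bound is $\mathbb E\,b_i\langle\bar g(\varphi),\bar g'(\varphi^b)\rangle$.

Expand in the characters of the torus, indexed by $\omega\in\mathbb Z^{\mathcal H}$. Replacing $\varphi$ by $\varphi^b$ multiplies a character by the product of $b_{i'}$ over the odd-degree points $i'$ of $\{f:\omega_f\text{ is odd}\}$. Averaging against $b_i$ keeps only the characters for which $i$ is the only such point. By (H2), these have at least $q$ nonzero coordinates. Let $\mathsf P$ project onto the characters with at least $q$ nonzero coordinates. By Cauchy–Schwarz, it suffices to prove

$$\|\mathsf P\bar g\|_{L^2}^2\le\rho_n\|g\|_{L^2}^2.\tag{5}$$

Working coordinatewise, we may take $g$ real.

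Let $\mathcal A$ record, for each sample, its noise $Z$ and either its background value or its triple $f$. This information is independent of $\varphi$. Condition on it, and let $n_f$ count the samples assigned to $f$. The remaining data $O_f$ for that triple are $n_f$ draws of $(j,\sigma)$. The pairs $(\varphi_f,O_f)$ are independent across $f$. One draw has Fisher information

$$\sum_{j=1}^2\frac{p^2c_j'(\varphi_f)^2}{2(1-p^2c_j(\varphi_f)^2)}\le p^2,$$

so $O_f$ has information at most $I_f=n_fp^2$.

Let $a(O_f)$ have mean zero and let $\bar a=\mathbb E[a\mid\varphi_f]$. Wirtinger's inequality on the circle and the Cramér–Rao inequality give

$$\mathbb E\bar a^2\le\mathbb E(\bar a')^2\le I_f\,\mathbb E\operatorname{Var}(a\mid\varphi_f)=I_f(\mathbb Ea^2-\mathbb E\bar a^2).$$

The conditional expectation operator for $f$ therefore preserves constants and mean-zero functions, and has squared norm at most $I_f/(1+I_f)$ on the latter.

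The tensor product of these operators respects the orthogonal decomposition according to the set $J\subseteq\mathcal H$ of mean-zero factors. On the component $J$, its squared norm is at most

$$\prod_{f\in J}\frac{I_f}{1+I_f}\le\exp\Big(-\sum_{f\in J}\frac1{1+I_f}\Big)\le\exp\Big(-\frac{|J|^2}{|J|+np^2}\Big),$$

where the last step is Cauchy–Schwarz. The projection $\mathsf P$ keeps exactly the components with $|J|\ge q$. This proves (5) conditionally on $\mathcal A$. Averaging over $\mathcal A$ and applying Jensen's inequality proves (5). □

### A.3. Proof of Proposition 3.1

We choose $\tau$ below as a function of $\epsilon$. Set $p^2=C_1d/(\tau^3\nu)$. This is at most $1/4$ when $\nu/d$ is large enough, and (3) then places the source in $\mathcal P(\kappa_0,\nu)$.

*Communication.* Fix all random bits of the protocol. Its at most $2^B$ transcripts partition the input pairs into rectangles $\mathcal R_z\times\mathcal R_z'$. Let $x_z$ and $x_z'$ be the marginal probabilities of the two sides. Evaluating the partition under the product of the marginals gives $\sum_zx_zx_z'=1$.

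Suppose the parties output vectors $g,g'$ of norm at most 1. Apply Proposition 3.3 to $g\mathbf 1_{\mathcal R_z}$ and $g'\mathbf 1_{\mathcal R_z'}$ for each $z$. Allowing each party one extra sample, we obtain

$$|\mathbb E\,b_i\langle g,g'\rangle|\le\rho_{n+1}\sum_z\sqrt{x_zx_z'}\le2^{B/2}\rho_{n+1}.$$

This bound survives averaging over the random bits. Moreover,

$$-\log\rho_{n+1}\ge\tfrac13\min\{q,\ q^2/(np^2)\}.$$

The assumptions on $B$ and $n$ make this at least an absolute constant times $\tau^3(B+1)/c$. For small $c$, therefore,

$$|\mathbb E\,b_i\langle g,g'\rangle|\le\epsilon.\tag{6}$$

*Map error.* For $\theta=u_{i,j}/\sqrt2$, put

$$r_\theta=\theta^\top\hat T\Pi_b\theta=b_i\langle(F^s)^\top\theta,(F^t)^\top\theta\rangle.$$

By (6), $\mathbb Er_\theta\le\epsilon$. Complete these $d/2$ vectors to an orthonormal basis. Each other basis vector contributes at most 1 to $\operatorname{tr}(\hat T\Pi_b)$. Hence

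$$\mathbb E\operatorname{err}(\hat T)=2-\tfrac2d\,\mathbb E\operatorname{tr}(\hat T\Pi_b)\ge1-\epsilon.$$

*Accuracy.* Take $\theta=u_{i,1}/\sqrt2$. The true and predicted target labels are halfspaces with unit normals $\Pi_b\theta$ and $\hat T^\top\theta$. On a standard Gaussian they agree with probability $\frac12+\frac1\pi\arcsin r_\theta$.

Applying (6) to tensor powers of $(F^s)^\top\theta$ and $(F^t)^\top\theta$ gives $|\mathbb Er_\theta^l|\le\epsilon$ for every odd $l$. The series of $\frac1\pi\arcsin$ has only odd powers, with nonnegative coefficients summing to $\frac12$. The expected Gaussian accuracy is thus at most $\frac12+\frac\epsilon2$.

Couple a fresh target point $X^t=\sqrt{\tau d}\,Y+Z$ with the standard Gaussian $G=Z+Z'$, where $Z'\sim\mathcal N(0,\tau d\Lambda)$ is independent. For every unit vector $v$ we have $\mathbb E\langle v,X^t-G\rangle^2=O(\tau)$. Splitting on the event $|\langle v,G\rangle|\le\tau^{1/3}$ shows that the two projections differ in sign with probability $O(\tau^{1/3})$. Choose $\tau$ so that passing from $G$ to $X^t$ changes the agreement probability of any two halfspaces through the origin by at most $\epsilon/2$. This proves the second claim.

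*Joint matching.* Two unit normals $v,v'$ disagree on $G$ with probability at most $|v-v'|/2$. Averaged over the $d/4$ orthonormal label directions, this is at most $\sqrt{\operatorname{err}(\hat T)}$. By Proposition 2.3, $n\ge64\kappa_0^2\nu/\epsilon^2$ gives average accuracy at least $1-\epsilon$.

For Remark 3.4, treat the test point as the extra target sample. Its label is $b_ih_i(X^t)$. Apply (6) with $g=w$ and $g'=h_i(X^t)\psi(X^t)$. □

### A.4. Proof of Proposition 4.1

Replacing $(M,x)$ by $(R\cdot M,Rx)$ conjugates $W(x)$ by $R$. This proves part 1.

Let $W_a=W(e_a)$ and $\bar\kappa=9\kappa^4\ge1$. The slices $M_a$ are symmetric, so the definition of $\Sigma$ and (4) give

$$\sum_aW_aW_a^\top=I,\quad\sum_aW_a^\top\Sigma W_a=\Sigma,\quad\sum_aW_a^\top W_a\preceq\bar\kappa I,\quad\|W(x)\|^2\le\bar\kappa|x|^2.\tag{7}$$

Let $\Theta^{(l)}$ be the $d\times d^l$ matrix with columns $W_{a_l}\cdots W_{a_2}e_{a_1}$, and let $\Theta=\Theta^{(L)}$. By the first identity in (7), each $\Theta^{(l)}$ has orthonormal rows. If $G_l$ has columns $g_{l,j}/\sqrt r$, then $V=\Theta(G_L\otimes\cdots\otimes G_1)$.

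*Part 2.* Write $G_lG_l^\top=I+E_l$. The $E_l$ are independent and centered, and $\mathbb E\langle E_l,A\rangle^2\le(2/r)\|A\|^2$ for every matrix $A$. Expand

$$VV^\top-I=\sum_{\emptyset\ne J\subseteq[L]}\Theta(E_J\otimes I)\Theta^\top,$$

where $E_J=\bigotimes_{l\in J}E_l$ acts on the positions in $J$. The terms are orthogonal in $L^2$.

For $u\in[d]^J$, let $\Theta_u$ consist of the columns whose indices in $J$ equal $u$, and put $N_J=\sum_u\Theta_u^\top\Theta_u$. The covariance operator of $E_J$ has norm at most $(2/r)^{|J|}$, so

$$\mathbb E\|\Theta(E_J\otimes I)\Theta^\top\|^2\le(2/r)^{|J|}\sum_{u,v}\|\Theta_u\Theta_v^\top\|^2=(2/r)^{|J|}\operatorname{tr}N_J^2.$$

We have $\operatorname{tr}N_J=d$. We claim that $\|N_J\|_{op}\le\bar\kappa^{|J|}$ for every proper subset $J$, that is, $\sum_u|\Theta_uz|^2\le\bar\kappa^{|J|}|z|^2$. Induct on the length $l$ of the product. The case $l=1$ is immediate. For $l>1$ there are three cases.

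* If $J=[l-1]$, the sum equals $\|W(z)\Theta^{(l-1)}\|^2=\|W(z)\|^2\le\bar\kappa|z|^2$.
* If $l\in J$, then $J\setminus\{l\}$ is a proper subset of $[l-1]$. Summing over $a_l$ costs at most a factor $\bar\kappa$, by the third relation in (7).
* Otherwise $J$ is a proper subset of $[l-1]$. Write $z=\sum_ae_a\otimes z_a$. The first identity in (7) gives $|\sum_aW_ax_a|^2\le\sum_a|x_a|^2$. Apply this with $x_a=\Theta^{(l-1)}_uz_a$ and use the induction hypothesis.

This proves the claim. Treating $J=[L]$ separately, and using $2\bar\kappa/r\le\eta/L$ and $L^L\ge d$, we get

$$\mathbb E\|VV^\top-I\|^2\le d\big((1+2\bar\kappa/r)^L-1\big)+d^2(2/r)^L\le2\eta d+\eta d.$$

*Part 3.* Use primes for quantities built from $M'$, and let $\delta=\|M-M'\|$. Then $\|\Sigma-\Sigma'\|\le2\kappa\delta$. A Lipschitz scalar function is Frobenius-Lipschitz on symmetric matrices with the same constant. Applying this to $x^{-1/2}$ on the interval in (4) gives $\sum_a\|W_a-W_a'\|^2\le C\delta^2$.

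The expectation in part 3 equals $\|\Theta-\Theta'\|^2$. Telescope this difference into $L-1$ matrices with columns

$$W_{a_L}\cdots W_{a_{l+1}}(W_{a_l}-W'_{a_l})W'_{a_{l-1}}\cdots W'_{a_2}e_{a_1}.$$

In the squared norm, the inner factors disappear because $\Theta'^{(l-1)}$ has orthonormal rows. The outer factors cost at most $\bar\kappa$ in total, by (4) and the identity $\sum_a\|\Sigma^{1/2}W_aA\|^2=\|\Sigma^{1/2}A\|^2$. Each matrix therefore has norm at most $C\delta$.

*Part 4.* Round each coordinate of $g$ independently and without bias to a neighboring point of $\sqrt{\eta/L}\,\mathbb Z$, obtaining $\tilde g$. The coordinates of $\tilde g$ are independent and centered, with variance $1+v$ for some $v\le\eta/(4L)$. Let $\tilde V=V(M,\tilde g)$. Multilinearity gives $\mathbb E[\tilde V\mid g]=V$, so

$$\mathbb E\|\tilde V-V\|^2=d\big((1+v)^L-1\big)\le\eta d.$$

Let $Q(g)$ be a matrix with orthonormal rows nearest to $V(M,g)$. Such matrices exist because $r^L\ge d$. Comparing singular values gives $\|Q(g)-V\|\le\|VV^\top-I\|$. The triangle inequality gives

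$$\|Q(\tilde g)-V\|\le\|Q(g)-V\|+2\|\tilde V-V\|.$$

Let $\mathcal Q(M)$ contain $Q(\tilde g)$ for all grid points with $|\tilde g|^2\le2rLd/\eta$. By a volume bound there are at most $(C\sqrt L/\eta)^{rLd}$ of these, which gives the stated size. The rounded point leaves the ball with probability at most $\eta$. In that event any member of $\mathcal Q(M)$ is within $2\sqrt d+\|Q(g)-V\|$ of $V$. Part 2 now gives the distance bound. □

### A.5. Proof of Proposition 4.2

**Lemma A.2.** *Suppose the source and target hold positive probability densities $\mu$ and $\mu'$ on a Euclidean space. Using shared randomness and one $B$-bit message, they can output $Z\sim\mu$ and $Z'$ with $\mathbb P(Z\ne Z')\le3x+3\sqrt x$, where $x=\operatorname{KL}(\mu\|\mu')/(B+1)$.*

*Proof.* They share a Poisson process of points $(z,y)$, $y>0$, with Lebesgue intensity and independent uniform $B$-bit marks. The source selects the point minimizing $y/\mu(z)$ and sends its mark. Its location $Z$ has law $\mu$ and is independent of the minimum $E$, which is exponential with mean 1. The target minimizes $y/\mu'(z)$ among the points with that mark.

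Let $\lambda=\mu(Z)/\mu'(Z)$. Given the selected point, the others form a Poisson process on $\{y>E\mu(z)\}$. The expected number that the target prefers is

$$2^{-B}E\int(\lambda\mu'-\mu)_+\le2^{-B}E\big((\lambda-1)_++\operatorname{TV}\big),$$

where $\operatorname{TV}=\int(\mu'-\mu)_+$. Concavity of the logarithm gives

$$\min\{1,2^{-B}(\lambda-1)_+\}\le\frac{(\log\lambda)_+}{\log(1+2^B)}\le\frac{3(\log\lambda)_+}{B+1}.$$

Also $\mathbb E(\log\lambda)_+\le\operatorname{KL}+\operatorname{TV}$, because $\mu\log(\mu'/\mu)\le\mu'-\mu$. The failure probability is thus at most $(3\operatorname{KL}+4\operatorname{TV})/(B+1)$. Pinsker's inequality finishes the proof. □

**Lemma A.3.** *If $M\in\mathcal M_\kappa$ and $Q,Q'$ are $d\times r^L$ matrices with orthonormal rows, then $\|Q-Q'\|\le C\|Q^\top\cdot M-Q'^\top\cdot M\|$.*

*Proof.* Call the last norm $\zeta$. Let $A=QQ'^\top$, with polar decomposition $A=S|A|$. Then

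$$\zeta^2=\|A\cdot M-M\|^2+\big(d-\|A\cdot M\|^2\big),$$

and both terms are nonnegative. Since $\|A\cdot M\|^2\le\operatorname{tr}(A^\top A\Sigma)$ and $\operatorname{tr}\Sigma=d$, (4) gives

$$\operatorname{tr}(I-|A|)\le\operatorname{tr}(I-|A|^2)\le9\kappa^2\zeta^2.$$

Now $\|Q-SQ'\|^2=2\operatorname{tr}(I-|A|)$ and $\|S-A\|^2\le\operatorname{tr}(I-|A|)$. By (1), $\|S\cdot M-M\|\le C\zeta$, so $\|S-I\|\le C\zeta$. The triangle inequality gives the claim. □

We now analyze AGREE. Clipping is the Euclidean projection onto the convex set of contractions. It is nonexpansive, fixes every member of $\mathcal Q(M)$, and commutes with rotations. Part 1 of Proposition 4.1 therefore gives $\mu_{R\cdot M'}=\mu_{M'}$. It also shows that $R\mathcal Q(M')$ satisfies part 4 for $R\cdot M'$. Rotating the target's tensor and candidate set by $R$ replaces its outputs $Q',F'$ by $RQ',RF'$. We may thus assume $R=I$. Let $\delta=\|M-M'\|$.

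*The samples agree.* By (1) and part 3,

$$\mathbb E\|\Phi(M,g)-\Phi(M',g)\|^2\le CL^2\delta^2.\tag{8}$$

Convexity of relative entropy and $L\log L=O(\log d)$ give

$$\operatorname{KL}(\mu_M\|\mu_{M'})\le CL^2\delta^2/\varsigma^2\le C_\eta\delta^2L^4\log L\le C_\eta\delta^2\log^4d.$$

For small $c$ this is at most $\eta^2(B+1)$, so $\mathbb P(Z\ne Z')\le6\eta$. Since $B\le d$, we may also ensure $L^2\delta^2\le\eta d$.

*The overcomplete frames agree.* Represent the source's sample as $Z=\Phi+\varsigma G$, with $\Phi=\Phi(M,g)$, and run both decoders on this $Z$. For either party, the candidates are at most $e^H$ tensors of norm $\sqrt d$. Let $\Psi^*$ be the candidate nearest to $\Phi$, and let $\hat\Psi$ be the one selected. By part 4, (1) and (8), $\mathbb E\|\Psi^*-\Phi\|^2\le C\eta d$. Optimality gives

$$\|\hat\Psi-\Phi\|^2\le\|\Psi^*-\Phi\|^2+2\varsigma\langle G,\hat\Psi-\Psi^*\rangle.$$

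The tensor $\Psi^*$ is independent of $G$. The bound on a maximum of Gaussians gives $\mathbb E\langle G,\hat\Psi\rangle\le\sqrt{2dH}$. By the choice of $\varsigma$, both parties have $\mathbb E\|\hat\Psi-\Phi\|^2\le C\eta d$.

Replacing $M'$ by $M$ in the target's selected tensor changes it by $\delta$. Lemma A.3 then bounds the expected squared distance between the two decoded matrices by $C\eta d$. The event $Z\ne Z'$ adds at most $24\eta d$. Hence the actual outputs satisfy $\mathbb E\|Q-Q'\|^2\le C\eta d$.

*The square frames agree.* Let $A=Q\Omega$ and $A'=Q'\Omega$, so that $\mathbb E\|A-A'\|^2\le C\eta d$. Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $A$. Since $F'$ maximizes $\langle\cdot,A'\rangle$ over $O(d)$,

$$\tfrac12\sum_j\sigma_j|(F-F')v_j|^2=\langle F-F',A\rangle\le\langle F-F',A-A'\rangle\le2\sqrt d\,\|A-A'\|.$$

For every $x>0$, it follows that

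$$\|F-F'\|^2\le4\,|\{j:\sigma_j<x\}|+4\sqrt d\,\|A-A'\|/x.$$

The matrix $A$ has independent $\mathcal N(0,1/d)$ entries. Its singular value distribution converges to the quarter-circle law, whose density is at most $2/\pi$. For fixed $x$ and large $d$, the expected count is therefore at most $xd$. Taking $x=\eta^{1/4}$ gives $\mathbb E\|F-F'\|^2\le C\eta^{1/4}d$. Choose $\eta$ with $C\eta^{1/4}\le\epsilon$. □

### A.6. Proof of Proposition 4.3

Each party rescales its empirical third moment to norm $\sqrt d$, choosing arbitrarily if it is zero. It then takes a nearest point of the compact, rotation-invariant set $\mathcal M_\kappa$. In the units of (2), each operation at most doubles the error. The resulting tensors satisfy

$$\mathbb E\|\tilde M^s-T^*\cdot\tilde M^t\|^2\le64d\nu/n.\tag{9}$$

Run AGREE with accuracy $\epsilon/2$. For large $C'$, Markov's inequality shows that the hypothesis of Proposition 4.2 fails with probability at most $\epsilon/8$. Since $\operatorname{err}\le4$ on $O(d)$, the expected error is at most $\epsilon$. □

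*Proof of Remark 4.4.* Take the instance of Proposition 3.1 with accuracy parameter $\frac12$ and $n=\lfloor c\nu d/(B+1)\rfloor$. The right side of (9) is $O(B+1)$. Suppose a protocol had error at most $\frac14$ at tolerance a sufficiently large multiple of $\sqrt{B+1}$. The reduction above would give a normalizer with expected error below $\frac12$, a contradiction. □

*The range of $\nu$.* For $P\in\mathcal P(\kappa,\nu)$ with third moment $M$, Cauchy–Schwarz and $\mathbb E|X|^2=d$ give

$$\|M\|^2=\mathbb E\langle M,X^{\otimes3}\rangle\le\kappa\|M\|\,\mathbb E|X|^3/\sqrt d\le\kappa\|M\|(\mathbb E|X|^4)^{1/2}.$$

Thus $(\mathbb E|X|^4)^2\le d\,\mathbb E|X|^6\le\kappa^2d\nu\,\mathbb E|X|^4$, and

$$d^2\le\mathbb E|X|^4\le\kappa^2d\nu.\tag{10}$$

*Proof of Remark 4.5.* Let $\hat\Lambda$ and $\hat M$ be one party's empirical second and third moments in the coordinates of $X$. By (10), $\mathbb E\|\hat\Lambda-I\|^2\le\kappa^2d\nu/n$. Empirical whitening sends $AX$ to $O\hat\Lambda^{-1/2}X$ for a data-dependent orthogonal matrix $O$. When $\|\hat\Lambda-I\|\le\frac12$, in the units of (2),

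$$\|\hat\Lambda^{-1/2}\cdot\hat M-M\|+\|\hat\Lambda^{-1/2}-I\|\le C\big(\|\hat M-M\|+\|\hat\Lambda-I\|\big).$$

If $n$ is a large multiple of $\nu d\log^4d$, then with probability at least $1-\epsilon/2$ the right side is a small multiple of $\log^{-2}d$ for both parties. Condition on such data, project onto $\mathcal M_\kappa$ as above, and apply Proposition 4.2 with $R=O^s(O^t)^\top$ and accuracy $\epsilon^2/8$. With probability at least $1-\epsilon/2$,

$$\|(F^s)^\top O^s-(F^t)^\top O^t\|^2\le\epsilon d/4.$$

The two factors $\hat\Lambda^{-1/2}$ change this distance by $O(\log^{-2}d)$, which proves the claim for large $d$. □
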